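# The Minimax Error of Estimating the Fisher Information and the MMSE in High-Dimensional Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of the Fisher information, or equivalently the minimum mean squared error (MMSE), from $n$ outputs of a $d$-dimensional Gaussian channel with known noise level and unknown input distribution. The signal-to-noise ratio is fixed and $d$ is large.

First, a general formula is proved for inputs confined to an arbitrary set of bounded power. The minimax error per dimension is half of the largest part of the MMSE that an input can incur while its information density exceeds $\log n$. For $n\ge d^5$, the formula holds up to an additive $O(d^{-1/2}\log d)$ and a change of $n$ by a factor polynomial in $d$ and $\log n$. Second, the same quantity without the factor one half is shown to be the minimax regret of learning the optimal denoiser. Noiseless training samples change neither answer. Third, exact limits as $d\to\infty$ are derived. For a peak power constraint and for binary inputs, the error falls along a Gaussian tail whose center is the channel capacity and whose width is set by the channel dispersion. Limits at exponential sample sizes are also found under a second moment constraint alone, and for every finite constellation at rates other than its capacity. The optimal estimators are obtained from a minimax theorem and are not claimed to be computationally efficient.

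## I. Introduction

This work asks how accurately the Fisher information of a noisy signal can be learned from samples. Let
$$
Y=X+Z,\qquad X\sim P,\qquad \mathbb E|X|^2\le d\,\mathrm{snr}, \tag{1}
$$
where $Z$ is a standard Gaussian vector in $\mathbb R^d$ independent of $X$. The input distribution $P$ is unknown, and $n$ independent copies $Y_1,\dots,Y_n$ of $Y$ are observed. Write $f_P$ for the density of $Y$ and $\rho_P=\nabla\log f_P$ for its score. The Fisher information is
$$
I(f_P)=\mathbb E|\rho_P(Y)|^2. \tag{2}
$$
The optimal denoiser is $m_P(y)=\mathbb E[X|Y=y]=y+\rho_P(y)$, and Brown's identity [4] reads
$$
I(f_P)=d-\mathrm{mmse}(P),\qquad \mathrm{mmse}(P)=\mathbb E|X-m_P(Y)|^2. \tag{3}
$$

Bhattacharya [2] introduced a kernel estimator of the Fisher information. Donoho [3] showed that, without assumptions on the density, only one-sided inference is possible. Cao, Dytso, Fauß, Poor and Feng [1] gave finite-sample guarantees for (1) with $d=1$, assuming only a second moment, and transferred them to the MMSE through (3). Their bounds give sufficient sample sizes for two particular estimators. Here we look for the best accuracy that any estimator can achieve when the signal is a long vector with arbitrary dependence among its coordinates.

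For a class $\mathcal P$ of inputs, define the minimax error and the minimax regret by
$$
\mathsf E_n(\mathcal P)=\inf_{\hat I}\sup_{P\in\mathcal P}\frac1d\,\mathbb E\,|\hat I-I(f_P)|, \tag{4}
$$
$$
\mathsf R_n(\mathcal P)=\inf_{\hat\rho}\sup_{P\in\mathcal P}\frac1d\,\mathbb E\,|\hat\rho(Y)-\rho_P(Y)|^2. \tag{5}
$$
Both $\hat I$ and $\hat\rho$ are computed from $Y_1,\dots,Y_n$, and $Y$ is a fresh output. By (3), $\mathsf E_n$ is also the minimax error for the MMSE. The expectation in (5) is the excess mean squared error of the denoiser $y+\hat\rho(y)$.

Let $\varphi$ be the density of $Z$, and let $\imath_P(x;y)=\log\big(\varphi(y-x)/f_P(y)\big)$ be the information density. The answer is expressed through the *MMSE spectrum*
$$
\Lambda_P(\tau)=\frac1d\,\mathbb E\Big[|X-m_P(Y)|^2\,1\{\imath_P(X;Y)>\tau\}\Big],\qquad 
\Lambda_{\mathcal P}(\tau)=\sup_{P\in\mathcal P}\Lambda_P(\tau). \tag{6}
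$$
Suppose $\mathcal P$ consists of all inputs on a given subset of the ball of radius $\sqrt{d\,\mathrm{snr}}$, and $n\ge d^5$. The main result, Theorem 3, is that
$$
\mathsf R_n(\mathcal P)\approx 2\,\mathsf E_n(\mathcal P)\approx\Lambda_{\mathcal P}(\log n),
$$
up to an additive $O(d^{-1/2}\log d)$ and a shift of the argument by $O(\log d+\log\log n)$.

The contributions are organized as follows:

- *Section II* reviews the closest results and credits the tools that are used;
- *Section III* shows that two output densities have nearly equal scores wherever their ratio is moderate, and derives the upper bound in Theorem 1;
- *Section IV* gives the lower bound in Theorem 2 and the general formula in Theorem 3;
- *Section V* finds the exact limits for peak power, binary inputs, average power and finite constellations; and
- *Section VI* states what remains open.

*Notation.* Logarithms are natural, $|\cdot|$ is the Euclidean norm, $u_\pm=\max\{\pm u,0\}$, and $\mathsf Q$ is the standard Gaussian tail function. The class of all inputs satisfying (1) is $\mathcal P_{\rm av}$, and $\mathcal P(\mathcal X)$ is the class of all inputs concentrated on a nonempty Borel set $\mathcal X$. Unless stated otherwise, $c$ is a constant that depends only on $\mathrm{snr}>0$ and may change from line to line.

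## II. Available Results

Optimal rates for smooth functionals of a density and its derivatives were found in [5], [6]. For the model in (1), the regret (5) has been studied in empirical Bayes theory [7]–[9]. Recently, Liu [10] proved that it is of order $n^{-2/(d+2)}$ under a second moment constraint. The constants in these results depend on the dimension, so they do not determine the error when $d$ grows with $n$.

Two works are closest to the present setting. Goldfeld, Greenewald, Niles-Weed and Polyanskiy [11] showed that estimating the entropy of $Y$ requires exponentially many samples of $X$, by combining channel codes with lower bounds for discrete entropy. Romanov, Bendory and Ordentlich [12] showed that capacity marks a transition in the difficulty of recovering the centers of a random Gaussian mixture. In addition, the phase transition in the MMSE of a known random code is described in [13], and a related transition for empirical scores appears in [14]. To our knowledge, no earlier work determines the high-dimensional limit of (4) or (5).

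Several known ideas enter the proofs. The upper bound uses soft covering [15] and the chain rule argument for predictive densities [16]. Lemma 1 starts from a truncated form of De Bruijn's identity for relative entropy; see [19]. The statistic (11) is a randomized score matching criterion, as in [20], [21]. The lower bound uses Poissonization and moment matching [17], [18], together with threshold decoding. The dispersion calculations follow [22].

## III. A Clipped Predictive Estimator

### A. Comparing Scores and Densities

The squared norm of a score can be of order $d$. The first lemma shows that two scores can differ on this scale only where the two densities are of very different sizes.

**Lemma 1.** *For any two inputs $P,P'$ and any $\gamma\ge0$,*
$$
\int_{\{f_P\le e^{\gamma}f_{P'}\}}|\rho_P-\rho_{P'}|^2f_P\le 6(\gamma+1)\sqrt d. \tag{7}
$$

*Proof:* See Appendix A.

The next lemma controls the squared error on an event. In particular, the conditional mean remains nearly optimal on every event, even one that depends on $X$.

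**Lemma 2.** *For any input $P$, any event $A$ and any measurable $b:\mathbb R^d\to\mathbb R^d$,*
$$
\mathbb E\big[|X-m_P(Y)|^21_A\big]\le 4d\,\mathbb P[A]+3\sqrt d, \tag{8}
$$
$$
\mathbb E\big[|X-m_P(Y)|^21_A\big]\le \mathbb E\big[|X-b(Y)|^21_A\big]+4d^{3/8}\big(\mathbb E|X-b(Y)|^2\big)^{1/2}. \tag{9}
$$

*Proof:* See Appendix B.

Now let $P$ be drawn from a finitely supported prior $\Pi$ on $\mathcal P_{\rm av}$. Given $P$, draw the training outputs and a test pair $(X,Y)$ independently. Let $\bar P_k=\mathbb E[P\,|\,Y_1,\dots,Y_k]$, so that $f_{\bar P_k}$ is the predictive density of $Y$. This density rarely falls far below the true one while the information density is small.

**Lemma 3.** *Let $d\ge2$, $n_0\ge d^3$ and $\tau\le\log n_0-4\log d$. For every such $\Pi$ there is an integer $0\le k<n_0$ with*
$$
\mathbb P\big[f_P(Y)>d^2f_{\bar P_k}(Y),\ \imath_P(X;Y)\le\tau\big]\le \frac{c}{\sqrt d}. \tag{10}
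$$

*Proof:* See Appendix C.

### B. Analysis of the Estimator

For a given prior, the score is estimated by $\rho_{\bar P_k}$, clipped to length $\sqrt d$. A minimax theorem then yields a single clipped estimator $\hat\rho$ that meets the same bound for every input in the class. With $n_0$ held-out outputs $Y_i'$ and independent standard Gaussian vectors $W_i$, the Fisher information is estimated by
$$
I_n=-\frac1{n_0}\sum_{i=1}^{n_0}\Big(2\sqrt d\,\big\langle W_i,\hat\rho(Y_i'+W_i/\sqrt d)\big\rangle+|\hat\rho(Y_i')|^2\Big). \tag{11}
$$
This statistic falls short of $I(f_P)$ by approximately the loss of $\hat\rho$. Adding half of the largest possible shortfall halves the worst-case error.

**Theorem 1.** *Let $d\ge2$, $n\ge d^5$ and $\tau_-=\log n-6\log d$. For every convex class $\mathcal P\subseteq\mathcal P_{\rm av}$,*
$$
\max\{\mathsf R_n(\mathcal P),2\mathsf E_n(\mathcal P)\}\le\Lambda_{\mathcal P}(\tau_-)+\frac{c\log d}{\sqrt d}. \tag{12}
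$$
*In addition, there are estimators $\hat\rho$ and $I_n$, depending only on $n$, $d$ and $\mathrm{snr}$, such that for every $P\in\mathcal P_{\rm av}$,*
$$
\frac1d\max\Big\{\mathbb E|\hat\rho(Y)-\rho_P(Y)|^2,\ \mathbb E|I_n-I(f_P)|\Big\}\le4\,\mathbb P[\imath_P(X;Y)>\tau_-]+\frac{c\log d}{\sqrt d}. \tag{13}
$$

*Proof:* See Appendix D.

The bound (13) adapts to the input. If $\imath_P(X;Y)/d$ converges in probability to an information rate $r$, then $e^{d(r+\delta)}$ noisy samples suffice for consistency, for any $\delta>0$ and without knowledge of $r$.

## IV. A Matching Lower Bound

An input $\sigma$ can be imitated by a random codebook, drawn from $\sigma$, with slightly more than $n$ words. A receiver that knows the codebook decodes correctly when the information density is somewhat above $\log n$. That part of the MMSE disappears, although the samples do not reveal the change.

**Theorem 2.** *Let $d\ge2$, $n\ge d^5$ and $\tau_+=\log n+2\log(6d\log n)$. Let $\sigma\in\mathcal P(\mathcal X)$, where $\mathcal X\subseteq\{|x|^2\le Kd\}$. Assume that $\mathcal P$ contains every $P\in\mathcal P(\mathcal X)$ with $\mathbb E_P|X|^2\le\mathbb E_\sigma|X|^2+2K+2$. Then*
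$$
\min\{\mathsf R_n(\mathcal P),2\mathsf E_n(\mathcal P)\}\ge\Lambda_\sigma(\tau_+)-\frac cd, \tag{14}
$$
*where $c$ depends only on $K$. The bound remains valid if the estimators observe the noiseless samples $X_1,\dots,X_n$.*

*Proof:* See Appendix E.

The class $\mathcal P(\mathcal X)$ is convex and meets the assumption of Theorem 2 for each of its members. The two theorems therefore give the main result.

**Theorem 3.** *Let $d\ge2$, $n\ge d^5$ and $\mathcal P=\mathcal P(\mathcal X)$, where $\mathcal X\subseteq\{|x|^2\le d\,\mathrm{snr}\}$ is any nonempty Borel set. With noisy or noiseless training samples, both $\mathsf R_n(\mathcal P)$ and $2\mathsf E_n(\mathcal P)$ lie in the interval*
$$
\left[\Lambda_{\mathcal P}(\tau_+)-\frac cd,\ \ \Lambda_{\mathcal P}(\tau_-)+\frac{c\log d}{\sqrt d}\right]. \tag{15}
$$

**Remark 1.** Suppose that $n\ge d^5$ noiseless samples suffice to estimate the MMSE over $\mathcal P(\mathcal X)$ with error $\varepsilon$ per dimension. By (15), $\lceil36d^8n\log^2n\rceil$ noisy samples then suffice to learn the entire denoiser with regret $2\varepsilon+cd^{-1/2}\log d$. On the exponential scale, estimating the best denoising performance is as hard as attaining it.

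## V. Examples

Throughout this section $d\to\infty$ and $\mathrm{snr}$ is fixed. All limits hold for both noisy and noiseless training samples.

### A. Peak Power and Binary Inputs

For the ball $\mathcal X=\{|x|^2\le d\,\mathrm{snr}\}$, let
$$
C=\tfrac12\log(1+\mathrm{snr}),\qquad V=\frac{\mathrm{snr}(\mathrm{snr}+2)}{2(1+\mathrm{snr})^2},\qquad\kappa=\frac{\mathrm{snr}}{1+\mathrm{snr}}.
$$
For the cube $\mathcal X=\{\pm\sqrt{\mathrm{snr}}\}^d$, let $G$ be Gaussian with mean and variance both equal to $\mathrm{snr}$. Let $C$ and $V$ be the mean and the variance of $\log\big(2/(1+e^{-2G})\big)$, and let $\kappa=\mathrm{snr}\,(1-\mathbb E\tanh G)$. In both cases $C$ is the capacity and $V$ is the dispersion.

**Theorem 4.** *Let $\mathcal X$ be the ball or the cube. If $n\ge d^5$ and $(\log n-dC)/\sqrt{dV}\to t\in[-\infty,\infty]$, then*
$$
\lim\mathsf R_n(\mathcal P(\mathcal X))=\lim2\mathsf E_n(\mathcal P(\mathcal X))=\kappa\,\mathsf Q(t). \tag{16}
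$$

*Proof:* See Appendix F.

Consequently, for $0<\varepsilon<\kappa/2$, the smallest sample size $n^*$ with $\mathsf E_{n^*}\le\varepsilon$ satisfies
$$
\log n^*=dC+\sqrt{dV}\,\mathsf Q^{-1}(2\varepsilon/\kappa)+o(\sqrt d).
$$
For instance, on the ball with $\mathrm{snr}=1$ and $n=\lceil2^{d/2}\rceil$, the minimax error tends to $1/8$ and the minimax regret tends to $1/4$.

### B. A Second Moment Constraint

The vector form of the assumption in [1] leads to a different answer. No finite exponential rate of sampling gives uniform consistency.

**Theorem 5.** *If $d^{-1}\log n\to\nu\in(0,\infty)$, then*
$$
\lim\mathsf R_n(\mathcal P_{\rm av})=\lim2\mathsf E_n(\mathcal P_{\rm av})=\mathrm{snr}\cdot\min\Big\{\frac1{1+\mathrm{snr}},\ e^{-2\nu}\Big\}. \tag{17}
$$

*Proof:* See Appendix G.

Up to capacity, the limit is the error of the linear denoiser, and the samples are useless in the worst case. Above capacity, it is the distortion-rate function of a Gaussian source of variance $\mathrm{snr}$.

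### C. Finite Constellations

Fix a finite set $\mathcal A\subset[-\sqrt{\mathrm{snr}},\sqrt{\mathrm{snr}}]$. For a distribution $p$ on $\mathcal A$, let $\mathrm{mmse}(p)$ and $\mathrm{MI}(p)$ be the MMSE and the mutual information of the scalar channel. Let $C_{\mathcal A}=\max_p\mathrm{MI}(p)$.

**Theorem 6.** *If $d^{-1}\log n\to\nu\in(0,\infty)$ and $\nu\ne C_{\mathcal A}$, then*
$$
\lim\mathsf R_n(\mathcal P(\mathcal A^d))=\lim2\mathsf E_n(\mathcal P(\mathcal A^d))=\max\{\mathrm{mmse}(p):\mathrm{MI}(p)\ge\nu\}, \tag{18}
$$
*where the maximum over the empty set is zero.*

*Proof:* See Appendix H.

## VI. Conclusion

For inputs on a set of bounded power in high dimension, the MMSE spectrum determines the minimax error for the Fisher information and the minimax regret of denoising, to the accuracy given in (15). Two questions remain open. The additive term in (15) hides the speed at which the errors vanish above capacity. It is also not shown here whether the limits can be attained from noisy samples in time polynomial in $n$ and $d$.

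## Appendix A: A Proof of Lemma 1

Differentiating $f_P=P*\varphi$ gives
$$
\rho_P(Y)=-\mathbb E[Z|Y],\qquad\frac{\Delta f_P}{f_P}(Y)=\mathbb E\big[|Z|^2-d\,\big|\,Y\big],\qquad\nabla\rho_P(Y)=\mathrm{Cov}(X|Y)-\mathrm{Id}. \tag{19}
$$
In particular, $\int(\Delta f_P)^2/f_P\le2d$. More generally, each ratio $\partial^\alpha f_P/f_P$ is the conditional expectation of a polynomial in $Z$, and so has all moments under $f_P$. We use the fact that $\int\operatorname{div}F=0$ for a locally Lipschitz field $F$ such that $F$ and $\operatorname{div}F$ are integrable.

Put $f=f_P$, $g=f_{P'}$, $\ell=\log(f/g)$ and $w=\min\{e^\ell,e^\gamma\}$. For $F=(\gamma-\ell)_+\nabla f+w\nabla g$ we have, almost everywhere,
$$
\operatorname{div}F=(\gamma-\ell)_+\Delta f+w\Delta g-1\{\ell\le\gamma\}\,f|\nabla\ell|^2 .
$$
Note that $\int f\ell_-^2\le\sup_{u\ge0}u^2e^{-u}<1$. The last term of the divergence is at most $2f|\rho_P|^2+2e^\gamma g|\rho_{P'}|^2$ in absolute value. Hence $F$ and $\operatorname{div}F$ are integrable, and
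$$
\int_{\{\ell\le\gamma\}}f|\nabla\ell|^2=\int(\gamma-\ell)_+\Delta f+\int w\Delta g. \tag{20}
$$
By the Cauchy–Schwarz inequality, the first integral on the right is at most $(\gamma+1)\sqrt{2d}$.

For the second, let $H=\Delta g/g$ and $\theta=1/(4\sqrt d)$. By (19) and Jensen's inequality,
$$
\int ge^{\theta H}\le\mathbb Ee^{\theta(|Z|^2-d)}\le e^{2d\theta^2}=e^{1/8}.
$$
Since $w\le e^\gamma$ and $u_+\le e^{u-1}$,
$$
\theta wH\le\gamma w+e^\gamma(\theta H-\gamma)_+\le\gamma w+e^{\theta H-1}.
$$
Integrating against $g$ and using $\int gw\le1$ gives $\int w\Delta g\le4(\gamma+1)\sqrt d$. Inserting both bounds in (20) proves (7). ∎

## Appendix B: A Proof of Lemma 2

We drop the subscript $P$. Since $X-m(Y)=-Z-\rho(Y)$,
$$
|X-m(Y)|^2\le4d+2(|Z|^2-d)_++2(|\rho(Y)|^2-d)_+ .
$$
By (19) and Jensen's inequality, each positive part has expectation at most $\mathbb E(|Z|^2-d)_+\le\sqrt{d/2}$. This proves (8).

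Next, integrate the identity $\frac12\Delta|\rho|^2=\|\nabla\rho\|_F^2+\langle\rho,\nabla\operatorname{div}\rho\rangle$ against $f$, where $\|\cdot\|_F$ is the Frobenius norm. Integration by parts and $\operatorname{div}\rho=\Delta f/f-|\rho|^2$ give
$$
\int f\|\nabla\rho\|_F^2=\int\frac{(\Delta f)^2}f-\frac12\int|\rho|^2\Delta f\le2d+\frac12\sqrt{2d\;\mathbb E|Z|^4}\le4d^{3/2}.
$$
By (19), the matrix $\Sigma=\mathrm{Cov}(X|Y)$ therefore satisfies $\mathbb E\|\Sigma\|_{\rm op}\le1+2d^{3/4}\le3d^{3/4}$.

Let $v=m(Y)-b(Y)$, so that $\mathbb E|v|^2\le\mathbb E|X-b(Y)|^2$. Pointwise,
$$
|X-m(Y)|^2\le|X-b(Y)|^2+2|\langle X-m(Y),v\rangle|.
$$
Conditioning on $Y$ shows that
$$
\mathbb E|\langle X-m(Y),v\rangle|\le\mathbb E\big[|v|\,\|\Sigma\|_{\rm op}^{1/2}\big]\le\sqrt3\,d^{3/8}(\mathbb E|v|^2)^{1/2}.
$$
This proves (9). ∎

## Appendix C: A Proof of Lemma 3

Let $M=\lceil n_0/d^3\rceil$, so that $de^\tau\le M\le2n_0/d^3$. Given $P$, draw $X_1',\dots,X_M'$ from $P$, independently of each other and of all the samples. With independent standard Gaussian vectors $W_j$, define an auxiliary codebook $U=(U_1,\dots,U_M)$ and its output density by
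$$
U_j=X_j'+W_j/\sqrt d,\qquad g_U(y)=\frac1M\sum_{j=1}^M\varphi(y-U_j).
$$

*Step 1: the codebook predicts little beyond the data.* In this step $I(\cdot\,;\cdot)$ denotes mutual information. The chain rule, data processing and the Gaussian capacity bound give
$$
\sum_{k=0}^{n_0-1}I(U;Y_{k+1}|Y_1,\dots,Y_k)\le I(U;X_1',\dots,X_M')\le\frac{Md}2\log(1+d\,\mathrm{snr})\le\frac{n_0\,\mathrm{snr}}d .
$$
Choose $k$ whose summand is at most $\mathrm{snr}/d$. In that summand, $Y_{k+1}$ may be replaced by the test output $Y$.

If $U$ and $Y$ were conditionally independent given $Y_1,\dots,Y_k$, the ratio $g_U(Y)/f_{\bar P_k}(Y)$ would have mean one. Markov's and Pinsker's inequalities thus yield
$$
\mathbb P\big[g_U(Y)>d\,f_{\bar P_k}(Y)\big]\le\frac1d+\sqrt{\frac{\mathrm{snr}}{2d}} . \tag{21}
$$

*Step 2: the codebook covers the part with small information density.* Condition on $P$ and $Y=y$, and let $\pi=\mathbb P[\imath_P(X;y)\le\tau\,|\,P,Y=y]$. Let $B_j$ be the indicator of the event
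$$
\{\langle W_j,y-X_j'\rangle\ge0,\ |W_j|^2\le2d\}.
$$
Given $X_j'$, this event has probability at least $1/4$, by symmetry and Markov's inequality. On it, $\varphi(y-U_j)\ge e^{-1}\varphi(y-X_j')$. Hence $g_U(y)\ge e^{-1}f_P(y)\,T$, where
$$
T=\frac1M\sum_{j=1}^MB_j\,e^{\imath_P(X_j';y)}\,1\{\imath_P(X_j';y)\le\tau\}.
$$
Bayes' formula gives $\mathbb ET\ge\pi/4$. Also $\mathrm{Var}(T)\le e^\tau\,\mathbb ET/M\le\mathbb ET/d$. If $\pi\ge8e/d$, Chebyshev's inequality gives
$$
\mathbb P[g_U(y)<f_P(y)/d]\le\mathbb P[T<\mathbb ET/2]\le\frac{16}{d\pi}.
$$
Given $(P,Y)$, the codebook is independent of $X$. Treating the cases $\pi<8e/d$ and $\pi\ge8e/d$ separately and averaging, we obtain
$$
\mathbb P\big[g_U(Y)<f_P(Y)/d,\ \imath_P(X;Y)\le\tau\big]\le\frac{\max\{8e,16\}}d. \tag{22}
$$
The event in (10) is contained in the union of the events in (21) and (22). ∎

## Appendix D: A Proof of Theorem 1

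Split the data into $d+1$ batches of size $n_0=\lfloor n/(d+1)\rfloor\ge n/d^2$. Lemma 3 then applies with $\tau=\tau_-$. To prove (12), put $\beta(P)=\Lambda_{\mathcal P}(\tau_-)$. To prove (13), put $\mathcal P=\mathcal P_{\rm av}$ and $\beta(P)=4\mathbb P[\imath_P(X;Y)>\tau_-]$.

*Step 1: a bound for each prior.* Let $\Pi$ be finitely supported on $\mathcal P$, and take $k$ from Lemma 3. Write $\bar P=\bar P_k$ and $A=\{f_P(Y)>d^2f_{\bar P}(Y)\}$. Apply Lemma 1 on $A^c$, conditionally on $P$ and the data. On $A$, apply Jensen's inequality to
$$
\rho_P(Y)-\rho_{\bar P}(Y)=\mathbb E[X-m_{\bar P}(Y)\,|\,P,Y_1,\dots,Y_k,Y].
$$
The result is
$$
\mathbb E|\rho_P(Y)-\rho_{\bar P}(Y)|^2\le6(2\log d+1)\sqrt d+\mathbb E\big[|X-m_{\bar P}(Y)|^21_A\big]. \tag{23}
$$

Given $Y_1,\dots,Y_k$, the test pair follows the channel with input $\bar P$. By (8) and (10), the event $A\cap\{\imath_P\le\tau_-\}$ contributes at most $c\sqrt d$ to the last term of (23).

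The remaining event $A\cap\{\imath_P>\tau_-\}$ can be handled in two ways. By (8), it contributes at most $4d\,\mathbb P[\imath_P>\tau_-]+3\sqrt d$. Alternatively, $\imath_{\bar P}\ge\imath_P$ on $A$, so it contributes at most $d\,\mathbb E\Lambda_{\bar P}(\tau_-)$. This is at most $d\Lambda_{\mathcal P}(\tau_-)$, because $\bar P\in\mathcal P$ by convexity.

Now project $\rho_{\bar P}$ onto the ball of radius $\sqrt d$. Since $\rho_{\bar P}(Y)=\mathbb E[\rho_P(Y)|Y_1,\dots,Y_k,Y]$, this raises the left side of (23) by
$$
\mathbb E\big(|\rho_{\bar P}(Y)|-\sqrt d\big)_+^2\le\mathbb E\big(|Z|-\sqrt d\big)^2\le2.
$$
For either choice of $\beta$, we have found an estimator that is bounded by $\sqrt d$, uses one batch, and has Bayes risk at most $d\,\mathbb E_\Pi\beta(P)+c\sqrt d\log d$.

*Step 2: removing the prior.* We use Fan's minimax theorem [23]: if a real function is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second, then $\min\sup=\sup\min$.

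The first set is the ball of radius $\sqrt d$ in $L^\infty(\mathbb R^{d(n_0+1)};\mathbb R^d)$, which is weak-star compact. The second is the set of finitely supported priors on $\mathcal P$. The function is
$$
(\psi,\Pi)\mapsto\sum_P\Pi(\{P\})\Big(\mathbb E_P|\psi(Y;Y_1,\dots,Y_{n_0})-\rho_P(Y)|^2-d\beta(P)\Big).
$$
It is affine in $\Pi$. Each expectation is the supremum, over square-integrable $h$, of the weak-star continuous affine functions $\mathbb E_P[2\langle h,\psi-\rho_P\rangle-|h|^2]$. It is therefore convex and lower semicontinuous in $\psi$. By Step 1, a single $\psi$ has risk at most $d\beta(P)+c\sqrt d\log d$ for all $P\in\mathcal P$.

*Step 3: concentration of the loss.* Apply $\psi$ to each of the first $d$ batches, and let $\hat\rho$ be the average of the resulting functions. Then $|\hat\rho|\le\sqrt d$. By convexity, the loss $D=\int|\hat\rho-\rho_P|^2f_P$ is at most the average of the $d$ batch losses. These are independent and lie in $[0,4d]$, so their average has standard deviation at most $2\sqrt d$. Thus
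$$
\mathbb E\big(D-d\beta(P)\big)_+\le c\sqrt d\log d. \tag{24}
$$
This proves both regret bounds.

*Step 4: the Fisher information.* Compute (11) from the last batch. Let $\varphi_u$ be the centered Gaussian density with covariance $u\,\mathrm{Id}$. Then
$$
\mathbb E[I_n|\hat\rho]=2\int\langle\hat\rho,\nabla(f_P*\varphi_{1/d})\rangle-\int|\hat\rho|^2f_P .
$$
Without the convolution, the right side would equal $I(f_P)-D$. By the heat equation and $\nabla\Delta\varphi(z)=-z(|z|^2-d-2)\varphi(z)$,
$$
\|\nabla(f_P*\varphi_{1/d})-\nabla f_P\|_1\le\frac1{2d}\|\nabla\Delta\varphi\|_1\le\frac{\sqrt{d(2d+4)}}{2d}\le1.
$$
Each summand in (11) has second moment at most $10d^3$, and $n_0\ge d^3$. Therefore
$$
\mathbb E|I_n-I(f_P)+D|\le2\sqrt d+\sqrt{10}.
$$
Together with (24), this proves (13).

For (12), $\beta$ is a known constant, and we use the estimator $I_n+d\beta/2$. Since $D\ge0$, we have $|D-d\beta/2|\le d\beta/2+(D-d\beta)_+$, and (24) completes the proof. ∎

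## Appendix E: A Proof of Theorem 2

In this appendix $c$ depends only on $K$. We construct two random inputs $P_0$ and $P_1$ that produce nearly the same noiseless samples but have different MMSEs.

*Step 1: moment matching.* Let $L=\lceil\log n\rceil$, $t_*=1/(dL^2)$, and $t_j=j^2/L^2$ for $0\le j\le L$. Lagrange interpolation gives weights $w_j$ such that $p(t_*)=\sum_{j=0}^Lw_jp(t_j)$ for every polynomial $p$ of degree at most $L$. They satisfy $\sum_jw_j=1$ and $w_0>0$. For $j\ge1$,
$$
|w_j|\le\frac1{dj^2}\prod_{1\le i\le L,\,i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{dj^2}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac2{dj^2}.
$$
The measures $\sum_j(w_j)_+\delta_{t_j}$ and $\delta_{t_*}+\sum_j(w_j)_-\delta_{t_j}$ have the same total mass, which is at least one. Normalize them to probability measures $\omega_0$ and $\omega_1$ on $[0,1]$. Their moments agree up to order $L$, and
$$
\omega_0(\{0\})\ge1-4/d,\qquad\omega_1(\{t_*\})\ge1-4/d. \tag{25}
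$$

*Step 2: the random inputs.* Put $N=8n$. For $h\in\{0,1\}$, let
$$
\mu_h=\omega_h(\{0\})\,\sigma+\sum_{t>0}\frac tN\sum_{i=1}^{M_t}\delta_{\xi_{t,i}}.
$$
Here $t$ runs over the positive atoms of $\omega_h$, the count $M_t$ is Poisson with mean $N\omega_h(\{t\})/t$, each $\xi_{t,i}$ has law $\sigma$, and all these variables are independent. For bounded $g$,
$$
\mathbb E\int g\,d\mu_h=\int g\,d\sigma,\qquad\mathrm{Var}\Big(\int g\,d\mu_h\Big)\le\frac1N\int g^2d\sigma. \tag{26}
$$
Let $\|\mu_h\|$ be the total mass. Put $P_h=\mu_h/\|\mu_h\|$, or $P_h=\sigma$ if the mass is zero.

By (26) and Chebyshev's inequality, outside an event of probability $cd^2/n$ we have $\|\mu_h\|\ge1-1/d$ and $\int|x|^2d\mu_h\le\mathbb E_\sigma|X|^2+1$. In that case $\mathbb E_{P_h}|X|^2\le\mathbb E_\sigma|X|^2+2K+2$. Hence $P_h\in\mathcal P$ with probability at least $1-c/d^3$.

*Step 3: the samples are indistinguishable.* Given $\mu_h$, draw a Poisson point process with intensity $N\mu_h$. Each atom $\xi_{t,i}$ is repeated a Poisson number of times with mean $t$. By the marking theorem [25], the process consists of clusters of repeated points, placed at independent locations with law $\sigma$. The numbers of clusters of sizes $k=1,2,\dots$ are independent Poisson variables with means
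$$
\lambda_{h,k}=\frac N{k!}\int e^{-t}t^{k-1}\,\omega_h(dt).
$$
The term $\omega_h(\{0\})\sigma$ contributes clusters of size one. Expanding $e^{-t}$ and using the matched moments gives
$$
\sum_{k\ge1}|\lambda_{0,k}-\lambda_{1,k}|\le N\sum_{r>L}\frac{2^r}{r!}\le Ne^{2e^2-2L}\le\frac cn .
$$
This sum bounds the total variation distance between the two processes.

The number of points has mean $N$ and variance at most $2N$, so it exceeds $n$ with probability at least $1-1/n$. Given $\mu_h$ and this number, the points listed in random order are independent samples from $P_h$. It follows that the laws of $(X_1,\dots,X_{n+1})$ under the two priors are within $c/n$ in total variation.

*Step 4: the MMSEs differ.* We have
$$
\|\mu_h\|\,\mathrm{mmse}(P_h)=\inf_b\int\mathbb E_Z|x-b(x+Z)|^2\,\mu_h(dx). \tag{27}
$$
Every MMSE is at most $d$. By (26), dropping the factor $\|\mu_h\|$ therefore changes the expectation of the left side by at most $d/\sqrt N\le1$. Since $\mu_0\ge(1-4/d)\sigma$, we get $\mathbb E\,\mathrm{mmse}(P_0)\ge\mathrm{mmse}(\sigma)-5$.

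For $h=1$, call the points $\xi_{t_*,i}$ codewords. Let $b(y)$ be the first codeword $\xi$ with $\imath_\sigma(\xi;y)>\tau_+$, and let $b(y)=m_\sigma(y)$ if there is none. The squared error of $b$ is at most $4Kd$. If the codeword $\xi_{t_*,i}$ is sent, the squared error is at most
$$
|\xi_{t_*,i}-m_\sigma(Y)|^2\,1\{\imath_\sigma(\xi_{t_*,i};Y)\le\tau_+\}+4Kd\sum_{j\ne i}1\{\imath_\sigma(\xi_{t_*,j};Y)>\tau_+\}.
$$
The first term has expectation $\mathrm{mmse}(\sigma)-d\Lambda_\sigma(\tau_+)$.

For $j\ne i$, the variable $e^{\imath_\sigma(\xi_{t_*,j};Y)}$ has mean one, so each indicator in the sum has expectation at most $e^{-\tau_+}$. The expected number of ordered pairs $(i,j)$ is at most $(N/t_*)^2$, and each codeword has weight $t_*/N$. The sum thus contributes at most $4Kd\,Ne^{-\tau_+}/t_*\le4K$ to the expectation of (27). By (25), the atoms that are not codewords contribute at most $16K$. Altogether,
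$$
\mathbb E\,\mathrm{mmse}(P_0)-\mathbb E\,\mathrm{mmse}(P_1)\ge d\Lambda_\sigma(\tau_+)-c. \tag{28}
$$

*Step 5: the two risks.* An estimator $\hat I$ may be assumed to take values in $[0,d]$. By Step 3, its means under the two priors differ by at most $cd/n$. By (3) and (28), the sum of its two average absolute errors is at least $d\Lambda_\sigma(\tau_+)-c$.

A learned denoiser may be projected onto the ball of radius $\sqrt{Kd}$ without increasing its error on these inputs. By Step 3, with $X_{n+1}$ as the test input, its mean squared errors under the two priors differ by at most $cd/n$. Its error under the prior $h=1$ is therefore at least $\mathbb E\,\mathrm{mmse}(P_0)-c$. By (28), its average regret under that prior is at least $d\Lambda_\sigma(\tau_+)-c$.

In both problems, the exceptional event of Step 2 contributes at most $c/d^2$. Dividing by $d$ proves (14) for noiseless samples, and hence also for noisy ones. ∎

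## Appendix F: A Proof of Theorem 4

Write $s=\mathrm{snr}$. For a density $q>0$, put $\jmath_q=\log(\varphi(Y-X)/q(Y))$. Since $\mathbb E[q(Y)/f_P(Y)]=1$, every input satisfies
$$
\mathbb P[\imath_P>\jmath_q+\log d]\le1/d. \tag{29}
$$
We first find a denoiser $b$, a density $q$ and an input $\sigma\in\mathcal P(\mathcal X)$ with the following properties.

1. For every $x\in\mathcal X$, $\mathbb E(|x-b(x+Z)|^2-d\kappa)_+\le c\sqrt d$.
2. If $(\tau-dC)/\sqrt{dV}\to t$, then both $\sup_{x\in\mathcal X}\mathbb P[\jmath_q>\tau|X=x]$ and $\mathbb P_\sigma[\jmath_q>\tau]$ tend to $\mathsf Q(t)$.
3. The input satisfies $\mathrm{mmse}(\sigma)\ge d\kappa-o(d)$, and the relative entropy $D(f_\sigma\|q)$ is at most $s$.

*The cube.* Take $\sigma$ uniform, $q=f_\sigma$ and $b=m_\sigma$. Given $X=x$, each of $|x-b(Y)|^2$ and $\jmath_q$ is a sum of $d$ independent and identically distributed terms whose law does not depend on $x$. The terms of the first sum are bounded and have mean $\kappa$. Those of the second have mean $C$ and variance $V$. The three properties follow, the second by the central limit theorem.

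*The ball.* Take $\sigma$ uniform on the sphere of radius $\sqrt{ds}$, $q=\varphi_{1+s}$ and $b(y)=\kappa y$. Property 1 follows from
$$
(1+s)^2|x-b(x+Z)|^2\le ds-2s\langle x,Z\rangle+s^2|Z|^2.
$$
Next,
$$
\jmath_q=dC+\frac{|X|^2+2\langle X,Z\rangle-s|Z|^2}{2(1+s)},
$$
whose conditional law depends only on $|X|$. For $X=\sqrt s\,(1,\dots,1)$, it is a sum of independent and identically distributed terms with mean $C$ and variance $V$. For $0\le r\le\sqrt{ds}$, we have $r^2+2rZ_1\le ds+2\sqrt{ds}\,Z_1$ unless $Z_1<-\sqrt{ds}/2$, an event of vanishing probability. This gives property 2.

By symmetry, $\rho_\sigma(y)$ is parallel to $y$, so $I(f_\sigma)\le\mathbb E[\langle Z,Y\rangle^2/|Y|^2]$. After division by $d$, the integrand tends to $1/(1+s)$ in probability and is dominated by the uniformly integrable variables $|Z|^2/d$. By (3), $\mathrm{mmse}(\sigma)\ge d\kappa-o(d)$. Finally, for a standard Gaussian vector $W$, couple the input $\sqrt sW$ with its radial projection onto the sphere. Convexity of relative entropy gives $D(f_\sigma\|q)\le\frac s2\mathbb E(|W|-\sqrt d)^2\le s$. This gives property 3.

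*The limit.* By (9) and property 1, every $P\in\mathcal P(\mathcal X)$ and every event $A$ satisfy
$$
d^{-1}\mathbb E\big[|X-m_P(Y)|^21_A\big]\le\kappa\,\mathbb P[A]+cd^{-1/8}. \tag{30}
$$
Let $\tau$ be as in property 2. Taking $A=\{\imath_P>\tau\}$ and using (29) gives $\limsup\Lambda_{\mathcal P(\mathcal X)}(\tau)\le\kappa\mathsf Q(t)$.

By property 3, $\mathbb E_\sigma(\jmath_q-\imath_\sigma)_+\le s+1$. With (29) and property 2, this shows that
$$
\mathbb P_\sigma[\imath_\sigma>\tau]\to\mathsf Q(t). \tag{31}
$$
Subtracting (30), with $P=\sigma$ and $A=\{\imath_\sigma\le\tau\}$, from $\mathrm{mmse}(\sigma)/d$ gives $\liminf\Lambda_\sigma(\tau)\ge\kappa\mathsf Q(t)$.

If $t<\infty$, then $\tau_\pm=\log n+O(\log d)$, and Theorem 3 proves (16). If $t=\infty$, the upper bound alone suffices. ∎

## Appendix G: A Proof of Theorem 5

Write $s=\mathrm{snr}$, and note that $\tau_\pm/d\to\nu$.

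*Upper bound.* The linear denoiser shows that $\Lambda_P(\tau_-)\le s/(1+s)$ for all $P\in\mathcal P_{\rm av}$. Now fix $a>0$ with $1+a<e^{2\nu}$. By (29) and property 2 for the ball of power $a$,
$$
\mathbb P[\imath_P>\tau_-,\ |X|^2\le ad]\to0
$$
uniformly in $P$. By (8), this event contributes $o(1)$ to $\Lambda_P(\tau_-)$.

For $d\ge3$, the James–Stein rule $b(y)=(1-(d-2)/|y|^2)y$ has risk $d-(d-2)^2\,\mathbb E|x+Z|^{-2}$ at $x$; see [24]. By Jensen's inequality, this is at most $4+d|x|^2/(d+|x|^2)$. If $|x|^2>ad$, it is therefore at most $4+|x|^2/(1+a)$. Applying (9) with $A=\{|X|^2>ad\}$ gives
$$
\Lambda_{\mathcal P_{\rm av}}(\tau_-)\le\frac s{1+a}+o(1).
$$
Apply Theorem 1 and let $1+a$ increase to $e^{2\nu}$.

*Lower bound.* Fix $a$ with $1+a>\max\{1+s,e^{2\nu}\}$, and fix $0<\theta<s/a$. Let $\sigma_a$ be uniform on the sphere of radius $\sqrt{ad}$, and put $\sigma=\theta\sigma_a+(1-\theta)\delta_0$. For large $d$, Theorem 2 applies to $\mathcal P_{\rm av}$ and $\sigma$ with $K=a$.

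Given $X\ne0$, Markov's inequality shows that $f_\sigma(Y)\le(1+d)f_{\sigma_a}(Y)$ with probability at least $1-1/d$. By (31) at power $a$ with $t=-\infty$, it follows that $\mathbb P[X\ne0,\ \imath_\sigma\le\tau_+]\to0$. By (8) and property 3,
$$
\Lambda_\sigma(\tau_+)\ge\frac1d\mathbb E\big[|X-m_\sigma(Y)|^21\{X\ne0\}\big]-o(1)\ge\frac\theta d\,\mathrm{mmse}(\sigma_a)-o(1)\ge\frac{\theta a}{1+a}-o(1).
$$
Let $\theta$ increase to $s/a$, and then let $1+a$ decrease to $\max\{1+s,e^{2\nu}\}$. ∎

## Appendix H: A Proof of Theorem 6

By Theorem 3, it suffices to find the limit of $\Lambda_{\mathcal P(\mathcal A^d)}(\tau)$ when $\tau/d\to\nu$.

*Lower bound.* If $\mathrm{MI}(p)>\nu$, the law of large numbers and (8) give $\Lambda_{p^{\otimes d}}(\tau)\to\mathrm{mmse}(p)$. Suppose that $\nu<C_{\mathcal A}$. By concavity of $\mathrm{MI}$, any $p$ with $\mathrm{MI}(p)\ge\nu$ is a limit of such distributions, obtained by mixing it with a capacity-achieving one. Continuity of $\mathrm{mmse}(p)$ gives the lower bound in (18). For $\nu>C_{\mathcal A}$ the lower bound is zero.

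*Upper bound.* Partition the simplex on $\mathcal A$ into finitely many cells of $\ell^1$ diameter at most $\delta$, and pick $p_j$ in cell $j$. Let $A_j$ be the event that the empirical distribution of the coordinates of $X$ lies in cell $j$. Let $b_j$ and $q_j$ be the conditional mean and the output density of the input $p_j^{\otimes d}$.

Condition on $X=x$ in $A_j$. Both $|x-b_j(Y)|^2$ and $\jmath_{q_j}$ are sums of $d$ independent terms. The $i$th terms are bounded in absolute value by $4\,\mathrm{snr}$ and by $2\sqrt{\mathrm{snr}}\,|Z_i|+2\,\mathrm{snr}$, respectively. The means of the two sums are linear in the empirical distribution of $x$, and hence are at most $d(\mathrm{mmse}(p_j)+c\delta)$ and $d(\mathrm{MI}(p_j)+c\delta)$.

If $\mathrm{MI}(p_j)+c\delta<\nu$, then Chebyshev's inequality and (29) give $\mathbb P[A_j,\ \imath_P>\tau]\to0$ uniformly in $P$. By (8), such a cell contributes $o(1)$ to $\Lambda_P(\tau)$. By (9) with $b=b_j$, every other cell contributes at most $\mathbb P[A_j](\mathrm{mmse}(p_j)+c\delta)+o(1)$. Hence
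$$
\limsup\Lambda_{\mathcal P(\mathcal A^d)}(\tau)\le\max\{\mathrm{mmse}(p):\mathrm{MI}(p)\ge\nu-c\delta\}+c\delta .
$$
Letting $\delta\to0$, and using continuity and the compactness of the simplex, completes the proof. ∎
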